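# How Much Can FedHB Gain from Identical Clients? Sharp Limits for Shift-Regular Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much FedHB, a hierarchical variational framework for Federated Learning (FL), can gain from $N$ clients that each hold $n$ samples of one common distribution. We consider an identifiable regular backbone of fixed dimension $d$, optima of the variational objective with unrestricted client factors, and the posterior-averaged squared Hellinger error used in FedHB's generalisation bound. The hierarchical prior is arbitrary, provided it does not depend on $n$ and varies smoothly under a common shift of all clients. The server's variational family must be closed under such shifts.

For large $N$, every such design has infinitely many $n$ at which the error is, with high probability, at least $(\min\{d,2\}-o(1))\log N/(8Nn)$. With log-concave client priors, the lower bound rises to order $1/(\sqrt N\,n)$. Under a likelihood tail condition, met by linear and logistic regression, we construct designs that attain both bounds for all large $n$, the first with its exact constant. The exact posteriors of the same priors have error of order $1/(Nn)$, so the loss comes from the factorised approximation.

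## 1 Introduction

Clients join an FL system in order to learn better than they could alone. The gain should be largest when they all have the same data distribution, since pooling then divides the error by $N$. A personalised method has to discover this situation from the data, and hierarchical Bayesian models are a natural way of doing so.

FedHB (Kim and Hospedales, 2025) links client weights $\theta_i$ through a global variable $\phi$. It approximates the posterior by a product $q_0(\phi)\prod_i q_i(\theta_i)$, which splits training into client and server steps. Its generalisation bound vanishes as $n\to\infty$, but does not improve with $N$. As the framework admits any hierarchical prior, one might expect a better prior or a sharper analysis to recover the factor $N$.

We show that this is impossible for priors that are independent of $n$ and smooth under common shifts (*shift-regular*), as both FedHB priors are. A factorised posterior has to encode the common location of the clients at least as precisely as their spread. Across scales, shrinking that spread by $e^{-s}$ therefore costs about $ds$ nats, while the likelihood hardly rewards it. The optimum keeps the clients too diffuse.

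For identical clients, regular identifiable backbones and unrestricted client factors, we find the resulting loss. The table gives the best guarantees that hold for all large $n$, with $N$ large. Precise assumptions are in Sec. 3.

| Inference | Error $\times\,8Nn$ | Speedup over local training |
|---|---|---|
| FedHB, best shift-regular design with log-concave client priors | $\Theta(\sqrt N)$ | $\Theta(\sqrt N)$ |
| FedHB, best shift-regular design | $(\min\{d,2\}+o(1))\log N$ | $\Theta(N/\log N)$ |
| Exact posterior, priors of Sec. 4 | $d+\chi^2_d$ in the limit | $\Theta(N)$ |

## 2 Related Work and Our Contributions

### 2.1 Related Work

**Guarantees for personalised FL.** The generalisation bounds for **FedHB** and **pFedBayes** (Zhang et al., 2022) give single-client rates. Chen et al. (2021) and Duan and Wang (2023) obtain pooled rates for point estimators when clients are similar. The obstruction we find is thus not information-theoretic.

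**Variational contraction rates.** Pati et al. (2018), Alquier and Ridgway (2020) and Zhang and Gao (2020a) give general upper bounds. Zhang and Gao (2020b) connect variational and empirical Bayes, and our objective (2) is a connection of the same kind. Pham et al. (2026) derive root and fourth-root limit laws for mean-field inference in overfitted mixtures, depending on a Dirichlet parameter. Our lower bounds instead optimise over a nonparametric class of hierarchical priors.

**Mean-field inference in mixed models.** Tan and Nott (2013) show that its accuracy depends on the parametrisation. The closest negative result is that of Goplerud et al. (2025). With the factor for the variance components held fixed, they prove that full factorisation *under*estimates uncertainty. We let the scale and shape of the client prior be learned, and find excess dispersion.

**Ideas we borrow.** Our Gaussian construction reduces to a boundary-avoiding penalised likelihood of the type studied by Chung et al. (2013). The radius $\sqrt{2\log N}$, beyond which averages of Gaussian likelihood ratios stop concentrating, is familiar from the random energy model (Derrida, 1981) and mixture detection (Hartigan, 1985; Donoho and Jin, 2004).

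### 2.2 Outline of Our Contributions

In the setting of Sec. 3:

1. We rule out linear speedup for every shift-regular design. To our knowledge, no earlier lower bound for hierarchical variational inference has this generality in the prior.
2. We show that log-concave client priors give a speedup of at most order $\sqrt N$, whatever shift-regular hyperprior is placed on them.
3. We match both bounds, including the constant $\min\{d,2\}$, and show that exact inference with the same priors avoids the loss.

## 3 Bayesian FL: General Framework

Each client has $n$ i.i.d. samples $D_i$. All clients share the input distribution and the conditional law $p(y|x,\theta^*)$, where $\theta^*\in\mathbb R^d$. A *design* consists of a proper prior $p(\phi)\prod_i p(\theta_i|\phi)$, with client densities $p(\theta|\phi)$, and a family $\mathcal Q$ of server factors $q_0$. It may depend on $N$ but not on $n$.

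### 3.1 From the ELBO to a Penalised Likelihood

FedHB minimises the negative evidence lower bound (ELBO)

$$\mathrm{KL}(q_0\|p)+\sum_i\Big(\mathbb E_{q_i}[-\log p(D_i|\theta_i)]+\mathbb E_{q_0}\mathrm{KL}\big(q_i\|p(\cdot|\phi)\big)\Big).\tag{1}$$

Let $\gamma(\theta)=\exp\mathbb E_{q_0}\log p(\theta|\phi)$, which has mass at most one by Jensen's inequality. For fixed $q_0$, the optimal client factors are $q_i\propto\gamma(\theta)p(D_i|\theta)$. Substituting them gives

$$F(q_0)=\mathrm{KL}(q_0\|p)-\sum_i\log\int\gamma(\theta)\,p(D_i|\theta)\,d\theta.\tag{2}$$

A *solution* is a $q_0\in\mathcal Q$ with finite $F(q_0)\le\inf_{\mathcal Q}F+1/n$, together with these client factors. This includes every exact minimiser with finite objective.

### 3.2 Error Measure and Assumptions

Let $H^2(\theta)=\mathbb E_x\big[1-\int\sqrt{p(y|x,\theta)p(y|x,\theta^*)}\,dy\big]$, and put

$$\mathcal E=8n\sum_{i=1}^N\mathbb E_{q_i}H^2(\theta_i).$$

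Theorem 2 of Kim and Hospedales bounds $\mathcal E/(8Nn)$. As a yardstick, local Bayesian training in linear regression has $\mathcal E\approx2dN$. We call $2dN/\mathcal E$ the *speedup*.

Write $g_z(u)=\exp(u\cdot z-|u|^2/2)$.

**Assumption 1 (regular identifiable backbone).** There are affine coordinates with $\theta^*=0$ in which the following hold.

- $8H^2(\theta)\sim|\theta|^2$ as $\theta\to0$, and $H^2$ is bounded away from zero outside each neighbourhood of $0$.
- Let $\lambda_i(u)=p(D_i|u/\sqrt n)/p(D_i|0)$. The $D_i$ can be coupled with independent $Z_i\sim\mathcal N(0,I)$ so that $\lambda_i-g_{Z_i}\to0$ in probability, uniformly on bounded sets.

The second condition is local asymptotic normality, with the Fisher information normalised to $I$.

**Assumption 2 (tails; upper bounds only).** $\sup_u(1+|u|^2)\,|\lambda_i(u)-g_{Z_i}(u)|\to0$ in probability.

For concave log-likelihoods this follows from Assumption 1. Indeed, $\log\lambda_i\le-r^2/4$ on a large sphere $|u|=r$ implies $\log\lambda_i(u)\le-r|u|/4$ outside it. Gaussian linear regression and logistic regression on bounded, nondegenerate features satisfy both assumptions.

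**Assumption 3 (shift-regular design).** There is a measurable action $\phi\mapsto\phi\oplus b$ of $\mathbb R^d$ that preserves $\mathcal Q$ and satisfies $p(\theta+b|\phi\oplus b)=p(\theta|\phi)$. For all small $b$, the prior law $p^b$ of $\phi\oplus b$ obeys

$$\big|\log(dp^b/dp)\big|\le|b|\,G,\qquad\text{where }\mathbb E_p e^{cG}<\infty\text{ for some }c>0.$$

Both priors of Kim and Hospedales, with their server families, qualify. For the Normal-Inverse-Wishart prior, shift $\mu$ and take $G=\mu^\top\Sigma^{-1}\mu+\operatorname{tr}\Sigma^{-1}$. For the mixture prior, shift all prototypes and take $G=\sum_j(1+|\mu_j|)$.

## 4 Bayesian FL: Three Concrete Models

These models use the backbone's original coordinates, with Euclidean norm $\|\cdot\|$. They share the independent global variables

$$\mu\sim\mathcal N(0,I),\qquad\tau=e^{-J/N},\qquad\Pr(J=j)=\frac1{j(j+1)}\quad(j\ge1).$$

**Gaussian model.** $\theta_i=\mu+\tau\xi_i$, with $\xi_i$ standard Gaussian.

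**Student model.** The same, with $\xi_i$ multivariate Student-$t$ with $\nu\in(0,2)$ degrees of freedom.

**Satellite model ($d\ge3$).** Put $a=\sqrt{2\log N}$, $w=a^{17/8-d}/N$ and $R=N\log a$. Add a global variable $\psi$, uniform on the integer vectors with $R\le\|\psi\|\le4R$. Draw $\theta_i$ as in the Student model with $\nu=1$, and then add $\tau\psi$ with probability $w$.

In each model, $q_0$ is a point mass in the discrete variables, and is uniform in $\mu$ on a ball of radius $\tau/N^2$ with a free centre. All three designs are shift-regular.

## 5 Theoretical Analysis

### 5.1 Lower Bounds

**Theorem 1 (Limits on the speedup).** *For every $d$ and $\varepsilon\in(0,1)$ there are $N_0$ and $c>0$ with the following property. Let $N\ge N_0$, and let Assumptions 1 and 3 hold.*

*(a) For infinitely many $n$, with probability at least $1-\varepsilon$, every solution has*
$$\mathcal E\ge(\min\{d,2\}-\varepsilon)\log N.$$

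*(b) If every $p(\cdot|\phi)$ is log-concave, the same statement holds with $\mathcal E\ge c\sqrt N$.*

*Proof.* See Appendix B.1. ∎

**Remark.** A generalisation bound valid for all large $n$ must cover these sample sizes, and a bound for arbitrary clients must cover identical ones. Part (b) includes Gaussian client priors with any shift-regular hyperprior on the mean and covariance. The prior must be fixed as $n$ grows, because a client prior narrowed with $n$ could simply impose pooling.

### 5.2 Matching Upper Bounds

**Theorem 2 (Attainment).** *Let Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1)$ and $\nu\in(0,2)$. There are $C$ and $N_0$ such that, for $N\ge N_0$ and $n\ge n_0(N)$, with probability at least $1-\varepsilon$, solutions exist and all of them satisfy:*

*(a) $\mathcal E\le C\sqrt N$ in the Gaussian model;*

*(b) $\mathcal E\le\big(\frac{2d}{2-\nu}+\varepsilon\big)\log N$ in the Student model;*

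*(c) $\mathcal E\le(2+\varepsilon)\log N$ in the satellite model, for $d\ge3$.*

*Proof.* See Appendix B.2. ∎

**Remark.** Part (b) with small $\nu$ matches Theorem 1(a) for $d\le2$, and part (c) does so for $d\ge3$. The satellite locks onto one extreme client. That client pays about $2\log N$, and in exchange fixes the scale for everyone else. This model approaches its limit very slowly and serves only to identify the constant.

### 5.3 Comparison with Exact Inference

**Theorem 3 (Exact inference pools).** *Let Assumptions 1 and 2 hold, and fix a sufficiently large $N$. For each prior of Sec. 4, the value of $\mathcal E$ under the exact posterior converges in distribution to $d+\chi^2_d$ as $n\to\infty$.*

*Proof.* See Appendix B.3. ∎

**Remark.** For the Gaussian prior, factorisation thus multiplies the error by at least order $\sqrt N$ at infinitely many $n$, even when all factors are unrestricted.

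## 6 Conclusion

For identical clients and regular backbones, the best speedup that a shift-regular FedHB design can guarantee for all large $n$ is of order $N/\log N$. With log-concave client priors it is of order $\sqrt N$.

These results concern draws from the client factors at a global optimum. They give no lower bound for variational means. They also do not cover restricted client families such as fixed-width dropout, discrete priors on the location, growing dimension, or networks with weight symmetries.

# Appendix

- A. Detailed Derivations: local coordinates, typical samples, the cost of precision
- B. Theorems and Proofs: lower bounds, upper bounds, exact inference

## A Detailed Derivations

### A.1 Local Coordinates

We use the coordinates of Assumption 1; Assumption 3 is unaffected by this change. Let $B_r$ be the centred ball of radius $r$, and write $\pi(f)=\int f\,d\pi$. Put

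$$\bar Z=\tfrac1N\textstyle\sum_iZ_i,\qquad Y_i=Z_i-\bar Z,\qquad g_i=g_{Y_i},\qquad\theta=(\bar Z+v)/\sqrt n.$$

We regard $\gamma$ and $q_i$ as measures in $v$. Since $g_{Z_i}(\bar Z+v)=g_{Z_i}(\bar Z)g_i(v)$, the function $\Lambda_i(v)=\lambda_i(\bar Z+v)/g_{Z_i}(\bar Z)$ approximates $g_i$. After subtracting a term free of $q_0$,

$$F(q_0)=\mathrm{KL}(q_0\|p)-\sum_i\log\gamma(\Lambda_i),\qquad q_i\propto\gamma\Lambda_i.$$

For a probability measure $\pi$, define

$$S=\frac1N\sum_ig_i,\qquad\ell(\pi)=\sum_i\log\pi(g_i)\ \le\ N\pi(S-1).\tag{3}$$

Note that $S(0)=1$, $\nabla S(0)=0$ and $\nabla^2S(0)=\frac1N\sum_iY_iY_i^\top-I$. For $\delta\in(0,1/10)$, set

$$a=\sqrt{2\log N},\qquad A=(1-\delta)a,\qquad A'=(1+3\delta)a,\qquad\eta=\delta^2/3.$$

The symbol $o_n(1)$ refers to $n\to\infty$ with $N$ fixed. The symbol $o(1)$ refers to $N\to\infty$, with $n$ large enough given $N$. Both are uniform over the samples considered.

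### A.2 Typical Samples

**Lemma 1.** *There is $K=K(d,\varepsilon)\ge1$ such that, for each $\delta$ and large $N$, the following hold with probability at least $1-\varepsilon/2$.*

*(T1) $N|\bar Z|^2\le K$, $\ \sum_i|Y_i|^4\le KN$, and $\max_i|Y_i|\le a+1$.*

*(T2) The operator norm of $\nabla^2S$ is at most $K/\sqrt N$ on $B_1$ and at most $N^{-\eta}$ on $B_{A+1}$.*

*(T3) $S\le a^{d+1}$ on $B_{2a}$, and $\int_{A-1\le|v|\le A'}S\,dv\le K\delta a^d$.*

*Proof.* (T1) follows from Markov's inequality and Gaussian tails.

Write $S=e^{-v\cdot\bar Z}S_0$, where $S_0=\frac1N\sum_ig_{Z_i}$ has mean one. With $\mathrm{He}_\alpha$ the Hermite polynomials, $\partial^\alpha g_z(v)=\mathrm{He}_\alpha(z-v)g_z(v)$. A Gaussian change of measure gives

$$\mathbb E|\partial^\alpha g_Z(v)|^r=e^{r(r-1)|v|^2/2}\,\mathbb E|\mathrm{He}_\alpha(Z+(r-1)v)|^r.$$

For independent centred variables and $1\le r\le2$, we have $\mathbb E|\sum X_i|^r\le2\sum\mathbb E|X_i|^r$ (von Bahr and Esseen, 1965). Hence $\mathbb E|\partial^\alpha(S_0-1)(v)|$ is

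- $O(N^{-1/2})$ on bounded sets, taking $r=2$;
- at most $N^{-\delta^2/2+o(1)}$ on $B_{A+O(1)}$, taking $r=1+\delta$ and using $(1+\delta)(1-\delta)^2\le1-\delta$;
- $O(1)$ everywhere, taking $r=1$.

On a unit cube $Q$, $\sup_Q|f|\le\sum_{\alpha\in\{0,1\}^d}\int_Q|\partial^\alpha f|$. Cover $B_1$ by $O(1)$ cubes and the larger balls by $O(a^d)$ cubes, and apply Markov's inequality. This bounds $S_0-1$ and its first two derivatives. The product rule and $|\bar Z|=O(N^{-1/2})$ then give (T2) and the first part of (T3). The second part is Markov's inequality, since the shell has volume $O(\delta a^d)$. ∎

We call such samples *typical*. They satisfy

$$|S(v)-1|\le N^{-\eta}|v|^2\quad\text{and}\quad g_i(v)\le N^{1-\eta}\qquad(|v|\le A+1),\tag{4}$$

where the second bound uses $g_i(v)\le e^{(a+1)|v|-|v|^2/2}$. For $|v|\ge A'$, (T1) gives $g_i(v)\le g_i(Av/|v|)\,e^{-(|v|-A)(\delta a-1)}$. So, for each fixed $C$ and large $N$,

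$$(1+|v|^2)\,e^{C|v|}S(v)\le N^{-\eta}\qquad(|v|\ge A').\tag{5}$$

The next lemma says that the likelihood barely notices a small spread.

**Lemma 2.** *Let the sample be typical, and let the probability measure $\pi$ have mean $b$ and second moment $\omega=\pi(|v|^2)$.*

*(a) If $\pi(B_{A+1})=1$ and $\omega\le N^{-1+\eta/4}$, then $\max_i|\pi(g_i)-1|=o(1)$ and $\ell(\pi)=-N|b|^2/2+o(1)$.*

*(b) If $\pi(B_{6/a})=1$ and $\omega\le N^{-1/2}$, then $\ell(\pi)\le K\sqrt N\omega$. If also $b=0$, then $\ell(\pi)\ge-CK\sqrt N\omega$, with $C$ absolute.*

*Proof.* Write $x_i=\pi(g_i)-1=b\cdot Y_i+r_i$.

(a) We have $|g_i(v)-1-v\cdot Y_i|\le N^{o(1)}|v|^2(1+g_i(v))$, by Taylor's theorem on $B_1$ and trivially outside it. By (4),

$$\max_i|r_i|\le N^{-3\eta/4+o(1)},\qquad\sum_i|r_i|\le N^{\eta/4+o(1)},\qquad\sum_ir_i^2\le N^{-\eta/2+o(1)}.$$

By (T2), $\sum_i(b\cdot Y_i)^2=N|b|^2+o(1)$, and $N|b|^2\le N^{\eta/4}$. Thus $\sum x_i^2=N|b|^2+o(1)$ and $\sum|x_i|^3=o(1)$. Also $|\sum x_i|\le N^{1-\eta}\omega=o(1)$. Now expand $\log(1+x_i)$.

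(b) By (T2), $|\sum x_i|\le K\sqrt N\omega$. If $b=0$, then $|x_i|\le C\omega(1+|Y_i|^2)=o(1)$, so $\sum x_i^2\le CKN\omega^2$. Use $\log(1+x)\le x$, and $\log(1+x)\ge x-x^2$ for small $x$. ∎

### A.3 The Cost of Precision

Let $q_0^b$ be the shift of $q_0$ by $b$. Its measure $\gamma$ is translated by $b$.

**Lemma 3.** *Under Assumption 3 there is $C_p$ such that, for small $b$,*

$$\mathrm{KL}(q_0^b\|p)\le\mathrm{KL}(q_0\|p)+C_p|b|\,\big(1+\mathrm{KL}(q_0\|p)\big).\tag{6}$$

*Moreover, uniformly over $q_0$ and balls $B$ of radius at most $r$ in $\theta$-space, as $r\to0$,*

$$\mathrm{KL}(q_0\|p)-\log\gamma(B)\ge(d-o_r(1))\log(1/r).\tag{7}$$

*Proof.* We have $\mathrm{KL}(q_0^b\|p)=\mathrm{KL}(q_0\|p^{-b})\le\mathrm{KL}(q_0\|p)+|b|\,\mathbb E_{q_0}G$. The Donsker–Varadhan inequality $c\,\mathbb E_{q_0}G\le\mathrm{KL}(q_0\|p)+\log\mathbb E_pe^{cG}$ gives (6).

Call the left side of (7) $X$. It is the divergence of $q_0\otimes\gamma(\cdot|B)$ from the prior law of $(\phi,\theta_1)$. By data processing, $X\ge-\log\Pr(\theta_1\in B)$. For any small $b_1>0$, averaging over $b$ yields some $|b|\le b_1$ with $\Pr(\theta_1\in B+b)\le(r/b_1)^d$. Applying the data-processing bound to $q_0^b$ and $B+b$, and using (6), we get

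$$(1+C_pb_1)X+C_pb_1\ge d\log(b_1/r).$$

Let $r\to0$ and then $b_1\to0$. ∎

## B Theorems and Proofs

### B.1 Lower Bounds

Call the data *good* if the sample is typical and $|\log\Lambda_i-\log g_i|\le\epsilon_n$ on $B_N$ for all $i$. If $\epsilon_n\to0$ slowly enough, this has probability at least $1-\varepsilon$ for large $n$.

The idea is to reuse a solution at a larger sample size. In local coordinates, this stretches $\gamma$. Write $\pi^{[t]}$ for the law of $e^t(v-\pi(v))$ under $\pi$.

Fix $0<s_0\le s_1$ and $\kappa\in(0,1)$, independent of $N$. A solution on good data is *stretchable* if there are $s\in[s_0,s_1]$ and $r\le A$ such that $\pi=\gamma(\cdot|B_r)$ satisfies

$$-\sum_i\log q_i(B_r)+\ell(\pi)-\ell'(\pi^{[t]})\le(d-\kappa)s.\tag{8}$$

This must hold for all $t\in[0,s]$, and for the functional $\ell'$ of *every* typical sample.

**Lemma 4.** *Fix a large $N$. For infinitely many $n$, no solution on any good data is stretchable.*

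*Proof.* Suppose otherwise. For each large $n$, choose good data and a stretchable solution. Let $F_n$ be its objective and $\Delta_n=\mathrm{KL}(q_0\|p)$. In this proof, constants may depend on $N$ and the design.

The identity $\gamma(\Lambda_i)=\gamma(B_r)\pi(\Lambda_i)/q_i(B_r)$ gives

$$F_n=\Delta_n-N\log\gamma(B_r)-\ell(\pi)+\sum_i\log q_i(B_r)+o_n(1).\tag{9}$$

The terms $\ell$ and $\ell'$ in (8) are bounded, because the samples and supports are bounded. Hence the sum in (9) is bounded too. The ball $B_r$ has radius at most $A/\sqrt n$ in $\theta$-space, so by (7),

$$\Delta_n\le F_n+C,\qquad F_n\ge(d/2-o_n(1))\log n.\tag{10}$$

Put $n'=\lfloor ne^{2s}\rfloor$ and $t=\frac12\log(n'/n)$, and use primes for the data chosen at $n'$. Shift $q_0$ by

$$b=\bar Z'/\sqrt{n'}-(\bar Z+\pi(v))/\sqrt n=O(n^{-1/2}).$$

In the local coordinates at $n'$, the shifted $\gamma$ dominates $\gamma(B_r)\pi^{[t]}$, which is supported in $B_N$. Using $q_0^b$ as a competitor, and then (6), (8) and (9), we obtain

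$$\begin{aligned}F_{n'}&\le\Delta_n+Cn^{-1/2}(1+\Delta_n)-N\log\gamma(B_r)-\ell'(\pi^{[t]})+o_n(1)\\&\le F_n+\tfrac{d-\kappa}2\log(n'/n)+Cn^{-1/2}F_n+o_n(1).\end{aligned}$$

Iterate $n_{j+1}=n_j'$. These sizes grow geometrically, so $\prod_j(1+Cn_j^{-1/2})<\infty$ and $F_{n_j}=O(j)$. The term $Cn_j^{-1/2}F_{n_j}$ therefore tends to zero. Summing gives $\limsup_jF_{n_j}/\log n_j\le(d-\kappa)/2$, which contradicts (10). ∎

**Proof of Theorem 1.** By Lemma 4, it suffices to show that on good data, for large $n$, a solution with small error is stretchable. Let

$$\rho=\sum_iq_i\big(\min\{|v|^2,N^2\}\big).$$

Assumption 1 gives $8nH^2(u/\sqrt n)\ge(1-o_n(1))\min\{|u|^2,N^2\}$. By Minkowski's inequality, $\sqrt\rho\le(1+o_n(1))\sqrt{\mathcal E}+\sqrt K$.

**Part (a).** Put $d_*=\min\{d,2\}$ and suppose $\mathcal E\le(d_*-\varepsilon)\log N$. For $\delta$ small enough,

$$\rho/A^2\le d_*/2-\varepsilon/4.\tag{11}$$

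*Step 1: the inner part of $\gamma$ is concentrated.* At most $2\rho$ clients have $q_i(B_1)<1/2$. Each remaining client has

$$\gamma(\Lambda_i)\le2\gamma(\Lambda_i1_{B_1})\le3e^{a+1}\gamma(B_A).$$

By (4), the sum of their $g_i$ is at least $N/2$ throughout $B_A$. With $\pi_A=\gamma(\cdot|B_A)$, it follows that $\rho\ge N\pi_A(|v|^2)/(7e^{a+1})$. Thus $\pi_A(|v|^2)\le N^{-1+o(1)}$.

Take $r=Ae^{-s}$ with $s\in[s_0,s_1]$. Conditioning on $B_r$ cannot increase the second moment, and $\pi^{[t]}$ is supported in $B_{A+1}$ for $t\le s$. Lemma 2(a) gives

$$\ell(\pi)-\ell'(\pi^{[t]})\le o(1).\tag{12}$$

*Step 2: the cost of discarding the outer part.* Set

$$\zeta=\sum_iq_i(B_A^c),\qquad x=-\log(1-\zeta),\qquad f(s)=\sum_iq_i(B_A\setminus B_{Ae^{-s}}).$$

By (11), $\zeta<1$ and $f(s)\le e^{2s}$. By (4), Step 1 and Lemma 2(a), the conditional probabilities $f_i=q_i(B_r^c|B_A)$ are uniformly $o(1)$. Their sum is $f(s)+\sum_iq_i(B_A^c)f_i=f(s)+o(1)$. Since $q_i(B_r)=q_i(B_A)(1-f_i)$ and $\prod_iq_i(B_A)\ge1-\zeta$,

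$$-\sum_i\log q_i(B_r)\le x+f(s)+o(1).\tag{13}$$

*Step 3: choosing the scale.* The layer-cake formula gives

$$\rho/A^2\ge1-e^{-x}+\int_0^\infty2e^{-2s}f(s)\,ds.$$

Suppose that $x+f(s)>(d_*-2\kappa)s$ throughout $[s_0,s_1]$. Choose $\kappa,s_0$ small and $s_1$ large, depending only on $\varepsilon$. Then, uniformly in $x\ge0$,

$$\frac\rho{A^2}\ge1-e^{-x}+\int_0^\infty2e^{-2s}(d_*s-x)_+\,ds-\frac\varepsilon8=1-e^{-x}+\frac{d_*}2e^{-2x/d_*}-\frac\varepsilon8.$$

Because $d_*\le2$, the right side is nondecreasing in $x$. It is therefore at least $d_*/2-\varepsilon/8$, contradicting (11). So some $s\in[s_0,s_1]$ has $x+f(s)\le(d_*-2\kappa)s$. With (12) and (13), this proves (8).

**Part (b).** Suppose $\mathcal E\le c\sqrt N$. Then $\rho\le2c\sqrt N$, and some client, say the first, contributes at most $2c/\sqrt N$ to $\rho$.

As an average of concave functions, $\log\gamma$ is concave. So the probability measure $P\propto\gamma g_11_{B_N}$ is log-concave, and it agrees with $q_1$ on $B_N$ up to a factor $1+o(1)$. Markov's inequality gives $P(B_{r_0})\ge2/3$ for $r_0=N^{-1/5}$. For a log-concave $P$ with this property, Borell's lemma (Borell, 1974) states that

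$$P(|v|>t)\le2^{-t/(2r_0)}\qquad(t\ge r_0).$$

Since $|\log(g_i/g_1)|\le3a|v|$, it follows that $q_i(B_N\setminus B_{1/a})\le N^{-2}$ for every $i$. Also $\sum_iq_i(B_N^c)\le\rho/N^2$. With $r=1/a$, the first term in (8) is thus $o(1)$.

On $B_{1/a}$ we have $|\log g_1|\le2$, so $\pi(|v|^2)\le Cc/\sqrt N$. Take $s_0=s_1=1$ and $\kappa=1/2$. For small $c$, Lemma 2(b) applies to $\pi$ and $\pi^{[t]}$. It bounds the left side of (8) by $CKc+o(1)\le1/2$. ∎

### B.2 Upper Bounds

We work on typical samples with $\sup_v(1+|v|^2)|\Lambda_i-g_i|\le\epsilon_n$ for all $i$. Constants may depend on $K$, $\nu$ and the backbone, but not on $N$ or $\delta$. For the satellite model we also impose the following event.

**Lemma 5.** *Let $d\ge3$. With probability tending to one:*

*(a) some client has $we^{|Y_i|^2/2}\ge a^{1/17}$;*

*(b) for each $z\in B_{2a}$ there is a client $i(z)$ with $w\sum_{i\ne i(z)}g_i(v)\le a^{-1/9}$ whenever $|v-z|\le1$.*

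*Proof.* With probability tending to one, replacing $Y_i$ by $Z_i$ changes these quantities by factors $1+o(1)$. For $1\le t\le a^d$,

$$\Pr\big(e^{|Z|^2/2}>Nt\big)\asymp a^{d-2}/(Nt).$$

So $\max_ie^{|Z_i|^2/2}/N$ lies in $[a^{d-2-1/16},a^d]$ with probability tending to one. This gives (a).

Let $M=a^{d-9/4}$, and call client $i$ *extreme* if $e^{|Z_i|^2/2}>NM$. The expected number of extreme clients is $O(a^{1/4})$. Their directions are independent and uniform, so the expected number of extreme pairs within distance $\sqrt a$ is $O(a^{1/2-(d-1)/2})\to0$. Thus, for every $z$, all extreme clients but at most one lie at distance at least $\sqrt a/2$ from $z$. Each has $wg_{Z_i}(v)\le a^de^{-(\sqrt a/2-1)^2/2}$, and their total is negligible.

Let $U(v)=\frac1N\sum_ig_{Z_i}(v)1\{i\text{ not extreme}\}$. Its terms are independent, lie in $[0,M]$, and have total mean at most $1\le M$. Hence $\mathbb Ee^{U/M}\le e^2$, and $\Pr(U(v)>M\log^2a)\le e^{2-\log^2a}$. Take a union bound over a $1/a$-net of $B_{3a}$, which has $O(a^{2d})$ points. Each $\log g_{Z_i}$ is $O(a)$-Lipschitz there, so $\sup_{B_{3a}}U\le CM\log^2a$. Since $NwM=a^{-1/8}$, (b) follows. ∎

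**Proof of Theorem 2.** Let $m$ be the centre of $q_0$ in local coordinates, and let $\sigma=\sqrt n\,\tau$. The values of $\sigma$ form a grid with ratio $e^{1/N}$. We express $\xi$ and $\psi$ in the coordinates of Assumption 1 as well.

Let $k_0$ be the law of $m+\sigma\xi$, and let $k_1$ be the law of $z+\sigma\xi$, where $z=m+\sigma\psi$. Put $k=(1-w)k_0+wk_1$, with $w=0$ in the first two models. Then

$$\gamma=e^{O(N^{-2})}k.$$

For the Gaussian model this is a direct calculation. For the other two, it holds because $\log k$ is $O(1/\sigma)$-Lipschitz. Also,

$$\mathrm{KL}(q_0\|p)=\text{const}-d\log\sigma+\log\big(j(j+1)\big)+\tfrac12\mathbb E_{q_0}\|\mu\|^2.\tag{14}$$

*Step 1: reduction to bounded parameters.* Put $T=|m|+\sigma$. For large $T$, we have $\Pr(|m+\sigma\xi|\le T^{1/4})\le CT^{-c}$ for some $c\in(0,1/2]$. This follows from the bounded density of $\xi$ if $\sigma\ge\sqrt T$, and from its tail otherwise. For the satellite, note that $|z|+\sigma\ge T/(CR)$ and $wR^c\le1$. As $\Lambda_i(v)\le e^{C(1+|Y_i|^2)}(1+|v|)^{-2}$, all three models satisfy

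$$k(\Lambda_i)\le e^{C(1+|Y_i|^2)}(1+T)^{-c}.\tag{15}$$

Compare with $m=0$ and $\sigma\asymp e^{-N}$, whose index $j_0$ tends to infinity with $n$. By concavity,

$$\log\frac{j_0(j_0+1)}{j(j+1)}\le o_n(1)\,(j_0-j)_+.$$

It follows that $F$ is bounded below, and that every solution has

$$cN\log(1+T)-d\log\sigma-o_n(1)\log_+\sigma\le CN.$$

Thus $T\le C$ and $\sigma\ge e^{-CN}$. On this set, the last two terms of (14) are constant up to $o_n(1)$, and $k(\Lambda_i)=(1+o_n(1))k(g_i)$. So a solution minimises $-d\log\sigma-\ell(k)$ there, up to $o(1)$.

Finally, $H^2(\theta)\le C|\theta|^2$, so Assumptions 1 and 2 give $8nH^2\Lambda_i-|v+\bar Z|^2g_i\to0$ uniformly. Therefore

$$\sqrt{\mathcal E}\le(1+o(1))\sqrt V+C,\qquad V:=\sum_i\frac{k(|v|^2g_i)}{k(g_i)}.$$

It remains to bound $V$.

*Step 2: the Gaussian model.* Here $k=\mathcal N(m,\Sigma)$ with $\Sigma\asymp\sigma^2I$. Writing $\hat\Sigma=\frac1N\sum_iY_iY_i^\top$,

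$$-\ell(k)=\tfrac N2\Big[\log\det(I+\Sigma)-\operatorname{tr}\big(\Sigma(I+\Sigma)^{-1}\hat\Sigma\big)+m^\top(I+\Sigma)^{-1}m\Big].$$

Let $t=\sqrt N\sigma^2$. By (T2), this is at least $c(t^2+N|m|^2)-Ct$. At $m=0$ and $t\asymp1$ it is at most $C$. A solution therefore has $t+N|m|^2\le C$. The measure proportional to $kg_i$ has covariance at most $\Sigma$ and mean $m+\Sigma(I+\Sigma)^{-1}(Y_i-m)$. So $V\le C\sqrt N$, proving (a).

*Step 3: expansion for heavy tails.* Let $y=N\Pr(|\sigma\xi|>a)$. Uniformly for $T\le C$, the power-law tail of $\xi$ gives, for some $c_0>0$,

$$y=(c_0+o(1))N(\sigma/a)^\nu,\qquad N\,\mathbb E\big[|\sigma\xi|^21_{|\sigma\xi|\le a}\big]=\Big(\frac\nu{2-\nu}+o(1)\Big)a^2y.$$

So solutions minimise $\Phi=-\frac d\nu\log y-\ell(k)$ up to $o(1)$. Outside $B_{A-1}$, the density of $k_0$ is at most $Cy/(Na^d)$. By (T3) and (5),

$$Nk_0\big((1+|v|^2/a^2)\,S\,1_{|v|\ge A-1}\big)\le C\delta y.\tag{16}$$

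Assume for now that

$$N|m|^2+y\le N^{o(1)}.\tag{17}$$

Let $\pi$ be $k_0$ conditioned on $m+B_A$. It has mean $m$ by symmetry, and Lemma 2(a) applies to it. Put $t_i=wk_1(g_i)$ and $t_i'=k_0(g_i1_{|v-m|>A})$. Then

$$k(g_i)=(1-w)\,k_0(m+B_A)\,\pi(g_i)\,\big[1+(1+o(1))(t_i+t_i')\big].$$

Here $Nw=o(1)$, $\ -N\log k_0(m+B_A)=(1+O(\delta))y$, and $\sum_it_i'\le C\delta y$ by (16). With $\beta=\sum_i\log(1+t_i)$, we obtain

$$\Phi=\tfrac N2|m|^2+(1+O(\delta))y-\tfrac d\nu\log y-(1+o(1))\beta+o(1).\tag{18}$$

In particular $k(g_i)\ge1-o(1)$. By (4) and (16), the contribution of $k_0$ to $V$ is at most

$$2N|m|^2+\Big(\frac\nu{2-\nu}+C\delta\Big)a^2y.\tag{19}$$

*Step 4: solutions satisfy (17).* The competitor $m=0$, $y=d/\nu+o(1)$ has $\Phi\le C$ by (18). Since $y\le N$, every solution has $\ell(k)\ge-C\log N$. On the other hand, for $T\le C$ and small $\delta$,

$$\ell(k)\le CN^{1-\eta}|m|^2-y/2+a^{d+1},\qquad\ell(k)\le-\tfrac N2|m|^2+N^{o(1)}(1+y).$$

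The first bound follows from (3), using (4) on $B_{A-1}$, (16) outside it, and $\sup S\le a^{d+1}$ for $k_1$.

For the second, put $u=v-m$. Then $g_i(v)=g_i(m)g_i(u)e^{-m\cdot u}$ and $\prod_ig_i(m)=e^{-N|m|^2/2}$. Hence

$$\ell(k)\le-\tfrac N2|m|^2+N\,\mathbb E_k\big[S(u)e^{-m\cdot u}-1\big].$$

The integrand is $-m\cdot u+O(|u|^2)$ on $B_1$, and is at most $N^{o(1)}$ everywhere by (T3) and (5). Under $k_0$ the linear term cancels, and $\mathbb E\min\{|\sigma\xi|^2,1\}\le C\sigma^\nu$. This proves the second bound.

Together, the bounds give $N|m|^2\le N^{o(1)}(1+y)$ and $y\le CN^{1-\eta}|m|^2+N^{o(1)}$. These imply (17).

*Step 5: the Student model.* Here $\beta=0$. The function $y-\frac d\nu\log y$ has a unique, nondegenerate minimum at $d/\nu$. By (18), a solution has $N|m|^2\le C$ and $y=d/\nu+O(\sqrt\delta)$. By (19),

$$V\le\Big(\frac{2d}{2-\nu}+C\sqrt\delta\Big)\log N.$$

Choosing $\delta$ small proves (b).

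*Step 6: the satellite model.* Let $D=\{v:|v-z|\le1,\ |v|\le A'\}$. By (17), $k_1(|v-z|>1)\le N^{-1+o(1)}$. With (T3) and (5), this gives

$$Nw\,k_1\big((1+|v|^2)\,S\,1_{D^c}\big)=o(1).\tag{20}$$

If $D$ is empty, then $\beta=o(1)$. Otherwise Lemma 5(b) gives $\sum_{i\ne i(z)}t_i=o(1)$, and $\sup S\le a^{d+1}$ gives $\beta\le C\log a$.

Now take the client $i$ of Lemma 5(a). Consider the competitor with $m=0$, $\ \|Y_i\|/\sigma\in[2R,3R]$, and $\psi$ the lattice vector nearest to $Y_i/\sigma$. It has $y\asymp1/\log a$ and $t_i\ge a^{1/17}/2$. By (18), its objective is at most $C+d\log\log a-\frac1{18}\log a$, which tends to $-\infty$.

Every solution must therefore have $\beta\to\infty$, so its set $D$ is nonempty. This forces $\sigma R\le Ca$, and hence $y\le C/\log a$. By (18), $N|m|^2\le C\log a$. Thus (19) is $o(a^2)$. By (20), the contribution of $k_1$ to $V$ is at most

$$A'^2\sum_i\frac{t_i}{k(g_i)}+o(1)\le(1+o(1))A'^2,$$

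since the term for $i(z)$ is at most one and the others sum to $o(1)$. So $V\le(2+C\delta)\log N$, which proves (c). ∎

### B.3 Exact Inference

**Proof of Theorem 3.** Restrict $(Z_i)$ to a bounded set of probability close to one, and impose the approximation in Assumption 2. Now let $m$ be the local coordinate of $\mu$. The posterior of $(j,\psi,m)$ is proportional to

$$\frac{p(\mu)}{j(j+1)}\prod_ik(\Lambda_i).$$

The factor $p(\mu)$ is bounded, and tends to the same positive constant for every fixed $m$. By (15), for large $N$ the product is at most $C_N(1+|m|)^{-d-1}(1+\sigma)^{-1}$. The same holds when one $\Lambda_i$ is replaced by the bounded function $8nH^2\Lambda_i$.

Put $j_n=\frac N2\log n$, so that $\sigma=e^{(j_n-j)/N}$. The indices $j<j_n+\sqrt{j_n}$ contribute

$$O\big(j_n^{-3/2}+e^{-\sqrt{j_n}/N}\big)=o_n(1)/j_n$$

to both the normalising constant and the error integral. The remaining indices have prior mass $(1+o_n(1))/j_n$, and on them $\sigma\to0$ uniformly. For these, dominated convergence replaces $k$ by the point mass at $m$.

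Since $\prod_ig_i(m)=e^{-N|m|^2/2}$, the limiting law of $m$ is $\mathcal N(0,I/N)$. Therefore

$$\mathcal E=N\,\mathbb E_m|m+\bar Z|^2+o_P(1)=d+N|\bar Z|^2+o_P(1),$$

and $N|\bar Z|^2\sim\chi_d^2$. ∎
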